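# The minimum time function for wave equations with nonconvex control sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the wave equation on a compact connected Riemannian manifold, driven to rest by a distributed control with values in a nonconvex compact set $U\subset\mathbb R$. We prove that the minimum time function coincides with that of the convexified problem if and only if the manifold has dimension one. In every higher dimension there are states whose convexified minimum time is arbitrarily short, while their true minimum time is at least the length of any interior geodesic that starts in the control region and has no conjugate points. On closed manifolds with infinite fundamental group this lower bound is infinite. It also holds for all finite control sets simultaneously, at states which are brought to rest by controls of arbitrarily small amplitude. The proof uses Besicovitch sets. We apply it to the structure of time-optimal controls.

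**Mathematics Subject Classification.** 49J45, 49J30, 93B03, 35L05.

*Keywords and phrases:* Minimum time function, nonconvex control set, relaxation gap, wave equation, Besicovitch set, conjugate points.

## 1. Introduction

Let $M$ be a smooth compact connected Riemannian manifold of dimension $n$, possibly with boundary. Let $\omega\subset\operatorname{int}M$ be nonempty and open, and let $U\subset\mathbb R$ be nonempty and compact. Consider the control system

$$
\begin{cases}
z_{tt}-\Delta z=\mathbf 1_\omega u,\qquad u(t,x)\in U\ \text{ a.e.},\\
z|_{\partial M}=0,\qquad (z,z_t)(0)=y_0\in X:=H^1_0(M)\times L^2(M),
\end{cases}\tag{1.1}
$$

where $H^1_0=H^1$ if $M$ is closed. Its minimum time function is

$$
\mathcal T_U(y_0):=\inf\{T\ge0:\ (z,z_t)(T)=0\text{ for some measurable control }u\}.\tag{1.2}
$$

The basic examples are the on-off set $\{0,1\}$ and the bang-bang set $\{-1,1\}$. Clearly $\mathcal T_{\operatorname{co}U}\le\mathcal T_U$. The first question about $\mathcal T_U$ is whether equality holds, because equality reduces its study to a convex problem.

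For finite dimensional linear systems, convexification does not change the reachable sets. This goes back to LaSalle [13], Neustadt [15] and Aumann [2]. In [16], Nguyen and Qin computed the reachable sets and the minimum time function for a constant dynamics in a Banach space which is a finite union of disjoint closed convex sets. Their formula shows that convexification is again exact. They proposed, as a next step, the study of linear control systems with nonconvex control sets.

In infinite dimensions, relaxed trajectories can be approximated by ordinary ones; see, *e.g.*, [9, 11]. Approximation does not suffice for a point target, and exact results need more structure. For the heat equation, bang-bang properties follow from observability on measurable sets [1]. Sufficient conditions based on duality are given in [18]. In [3], Bressan and Flores proved a bang-bang theorem for distributed control of a wave equation in one space variable; see also [8]. Gugat and Leugering [10] showed that the bang-bang principle fails for *boundary* control of a string. In that problem the state determines certain sums of translates of the control pointwise.

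Distributed controls have far more freedom. Moreover, a failure of the bang-bang principle at a fixed time would not by itself separate the two minimum time functions, since an error might be corrected shortly afterwards. If $\omega=M$ is closed, every state can be brought to rest in any positive time by an $L^2$ control.

We show that a gap nevertheless occurs on every manifold of dimension $n\ge2$. Let $\ell\in(0,\infty]$ be the supremum of the lengths of the geodesics which start in $\omega$, stay in $\operatorname{int}M$ and have no conjugate points. For $n\ge2$, every nonconvex $U$ and every $0<T<\ell$, we find a state $y_0$ with

$$
\mathcal T_{\operatorname{co}U}(y_0)=T,\qquad \mathcal T_U(y_0)\ge\ell\tag{1.3}
$$

(Theorem 4.7). If $M$ is closed and has infinite fundamental group, for instance a torus with any metric, then $\ell=\infty$.

The gap persists for controls that are far from saturating the constraint. For $n\ge2$ there is a state which a bounded control brings to rest in time $T$, but which no control with finitely many values, however numerous or large, brings to rest before time $\ell$ (Theorem 4.8). By scaling, the bounded control can be arbitrarily small. In contrast, a continuous control with values in an interval $(a,b)$ can always be replaced by one with values in $\{a,b\}$.

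The main step is Theorem 4.4. It says that all bounded sources which leave no wave behind have nearly the same average on a given set and on one suitable, very small, subset. We prove it with high frequency beams which are disjoint in a small space-time box and overlap in a Besicovitch set before and after. Combining Besicovitch sets with the orthogonality of wave packets is an idea of Fefferman [7]. Our family of lines is a two-sided variant of the digit constructions in [12, 19]. The use of a mean zero profile equal to one off a small set comes from Menshov's correction theorem; see [17].

Section 2 fixes notation. Section 3 treats the cases in which convexification is exact. Section 4 contains the main results and an application to time-optimal controls.

## 2. Preliminaries

We write $\Box=\partial_t^2-\Delta$ and $Q_T=(0,T)\times\omega$, and $\nabla$ is the spatial gradient. Unless another measure is indicated, integrals and $|E|$ refer to $dt\,dx$, where $dx$ is the Riemannian volume. Controls are extended by zero outside their domain. For $u\in L^\infty(Q_T)$, let $\Phi(u)\in X$ be the unique state that $u$ brings to rest at time $T$.

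A function $w\in L^\infty((0,R)\times M)$ is a *null source* if the finite energy solution of $\Box z=w$, $z|_{\partial M}=0$, which is at rest at time $0$ is also at rest at time $R$. The null sources form a weak-star closed subspace $\mathcal N_R$, and $\mathcal N_R\subset\mathcal N_{R'}$ for $R<R'$. This subspace contains $\Box\psi$ whenever $\psi\in H^1$ has compact support in $(0,R)\times\operatorname{int}M$ and $\Box\psi$ is bounded. For bounded controls $u$ on $Q_T$ and $v$ on $Q_{T'}$, we have

$$
\Phi(u)=\Phi(v)\iff v-u\in\mathcal N_{\max\{T,T'\}}.\tag{2.1}
$$

For integrable $f$, possibly complex valued, define the seminorm

$$
\|f\|_R:=\sup\Big\{\Big|\int fw\Big|:\ w\in\mathcal N_R,\ \|w\|_\infty\le1\Big\}\le\|f\|_{L^1}.
$$

A unit speed geodesic $\gamma:[0,R]\to\operatorname{int}M$ is called *free* if no $\gamma(t)$ with $0<t\le R$ is conjugate to $\gamma(0)$. Equivalently, its index form is positive definite on fields vanishing at the endpoints [6]. Hence freeness is preserved by restriction, reversal, sufficiently small extension at both ends, and small changes of the initial data. Set

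$$
\begin{aligned}
Z_R&:=\{(t,\gamma(t)):\ 0<t<R,\ \gamma:[0,R]\to\operatorname{int}M\text{ is free}\},\\
\ell&:=\sup\{R:\ \text{some free }\gamma:[0,R]\to\operatorname{int}M\text{ has }\gamma(0)\in\omega\}.
\end{aligned}
$$

Then $\ell>0$ and $Z_R$ is open. Each point of $Z_R$ belongs to $Z_{R'}$ for some rational $R'>R$.

We use the Riemann–Lebesgue lemma in the following form. If $s$ is a coordinate function on a chart, $f$ is integrable there, and $\phi$ is bounded, measurable and $1$-periodic, then

$$
\lim_{\Lambda\to\infty}\int f\,\phi(\Lambda s)=\int_0^1\phi\cdot\int f.\tag{2.2}
$$

A subset of a complete metric space is *residual* if it contains a countable intersection of dense open sets.

## 3. Cases of exact relaxation

The results of this section show where a gap cannot occur. Throughout, $\operatorname{co}U=[a,b]$ with $a<b$, so that $a,b\in U$. The first result is of the type proved in [3]; we give the short argument in our setting.

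**Proposition 3.1.** *Let $n=1$. For each measurable $u:Q_T\to[a,b]$ there is a measurable $v:Q_T\to\{a,b\}$ with $\Phi(v)=\Phi(u)$. Consequently, $\mathcal T_U=\mathcal T_{\operatorname{co}U}$ on $X$.*

*Proof.* The set of controls $v:Q_T\to[a,b]$ with $v-u\in\mathcal N_T$ is nonempty, convex and weak-star compact. Let $v$ be an extreme point of it. Suppose that $E=\{a+\varepsilon\le v\le b-\varepsilon\}$ has positive measure for some $\varepsilon>0$.

Near a density point of $E$, use the coordinates $(t+x,t-x)$, where $x$ is arclength, so that $\Box=4\partial_1\partial_2$. For small $h>0$ there is a set $E_0$ near that point, of positive measure and diameter less than $h$, with $E_0+\{0,h\}^2\subset E$. The function $\psi=\mathbf 1_{E_0}*\mathbf 1_{[0,h]^2}$ is Lipschitz and compactly supported in $Q_T$. Thus

$$
w=\partial_1\partial_2\psi=\mathbf 1_{E_0}-\mathbf 1_{E_0+(h,0)}-\mathbf 1_{E_0+(0,h)}+\mathbf 1_{E_0+(h,h)}
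$$

is a nonzero null source. The controls $v\pm\varepsilon w$ contradict extremality. □

The next result holds in every dimension. Its proof is a standard use of the Baire category method, as in [4, 5].

**Proposition 3.2.** *If $u:Q_T\to(a,b)$ is continuous, then there is a measurable $v:Q_T\to\{a,b\}$ with $v-u\in\mathcal N_T$.*

*Proof.* Let $\mathcal S$ consist of the functions $u+\Box\psi$, $\psi\in C_c^\infty(Q_T)$, which take values in $(a,b)$. Its weak closure in $L^2(Q_T)$ is compact, metrizable and contained in $u+\mathcal N_T$. The $L^2$ norm is lower semicontinuous on this closure, so it has a point of continuity $v$. Any sequence in $\mathcal S$ converging weakly to $v$ therefore converges strongly.

Take such a sequence $v_k$ and put $\delta_k=\min\{v_k-a,b-v_k\}$. Choose $\chi_k\in C_c^\infty(Q_T)$ with $0\le\chi_k<\delta_k$ and $\|\chi_k\|_2\ge\frac12\|\delta_k\|_2$. For large $\Lambda$, the function

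$$
v_k'=v_k-\Box(\Lambda^{-2}\chi_k\cos\Lambda t)=v_k+\chi_k\cos\Lambda t+O(\Lambda^{-1})
$$

belongs to $\mathcal S$. Taking $\Lambda$ large enough for each $k$, we obtain $v_k'\rightharpoonup v$ and $\|v_k'-v_k\|_2\ge\frac12\|\chi_k\|_2$. Hence $\|\delta_k\|_2\to0$, and $v\in\{a,b\}$ a.e. □

**Corollary 3.3.** *Assume that $M$ is closed, $\omega=M$ and $a<0<b$. Then $\mathcal T_U(y_0)=\mathcal T_{\operatorname{co}U}(y_0)$ for every smooth state $y_0$.*

*Proof.* Let $u:Q_T\to[a,b]$ bring $y_0$ to rest. Fix $h>0$ and $m>n/2$. The control $(1-\varepsilon)e^{\varepsilon\Delta}u$ takes values in $(1-\varepsilon)[a,b]$ and brings $(1-\varepsilon)e^{\varepsilon\Delta}y_0$ to rest. Applied to $y_0$, it leaves at time $T$ a state that tends to zero in $H^{m+1}\times H^m$ as $\varepsilon\to0$. A sufficiently fine mollification in time keeps this property and makes the control continuous.

Let $z$ be the uncontrolled solution starting from the remaining state at time $T$. Let $\chi(t)$ be smooth, equal to $1$ near $T$ and to $0$ near $T+h$. The control $\Box(\chi z)=2\chi'z_t+\chi''z$ brings that state to rest. It is continuous and, for small $\varepsilon$, takes values in $(a,b)$. Proposition 3.2, applied on both time intervals, gives $\mathcal T_U(y_0)\le T+h$. □

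## 4. The relaxation gap in dimension at least two

In this section we assume that $n\ge2$. We first construct uniformly moving intervals which are disjoint for $|\tau|\le1$ and have a small union at earlier and later times.

**Lemma 4.1.** *For every $\eta>0$ there is $\beta\in(0,1)$ with the following property. For each $k\ge1$ there are $2^k$ intervals $I_j(\tau)=I_j(0)+m_j\tau$, $\tau\in\mathbb R$, of length $\beta2^{-k}$, such that:*

*(i) for $|\tau|\le1$, they are pairwise disjoint and contained in $[0,1)$;*

*(ii) for each $|\tau|>1+\eta$, the measure $L_k(\tau)$ of their union tends to zero as $k\to\infty$.*

*Proof.* Put $r=1/(1+\eta)$, $K=2r/(1-r)$ and $\beta=\frac14e^{-K}(1-r)$. For $0\le i\le k$, set

$$
r_i=-r+\frac{2ri}{k},\qquad g_i(\tau)=\tfrac14e^{-Ki/k}(1-r_i\tau).
$$

For $j=(j_1,\dots,j_k)\in\{0,1\}^k$, define

$$
I_j(\tau)=\sum_{i=1}^kj_i2^{-i}g_i(\tau)+[0,\beta2^{-k}).
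$$

(i) If $|\tau|\le1$, then $\beta\le g_i\le\frac12$, so the intervals lie in $[0,1)$. Moreover,

$$
g_{i+1}/g_i\le e^{-K/k}(1+K/k)\le1.
$$

If two indices first differ at position $i$, the distance between the corresponding left endpoints is therefore at least

$$
g_i(\tau)\Big(2^{-i}-\sum_{l=i+1}^k2^{-l}\Big)=g_i(\tau)2^{-k}\ge\beta2^{-k}.
$$

(ii) Fix $|\tau|>1+\eta$ and choose $i$ with $r_i\le1/\tau<r_{i+1}$. Since $1/\tau<r$, we have $k-i\to\infty$. For $l>i$, we have $|g_l(\tau)|\le|\tau|(l-i)/(2k)$, and hence

$$
\sum_{l>i}2^{-l}|g_l(\tau)|\le2^{-i}|\tau|/k.
$$

Grouping the intervals according to their first $i$ digits gives $L_k(\tau)\le2|\tau|/k+2^{i-k}\to0$. □

To transfer this construction to $M$, we need a one-parameter family of wave fronts along a geodesic. The function $\kappa$ below will play the role of the time in Lemma 4.1.

**Lemma 4.2.** *Let $\gamma:[0,R]\to\operatorname{int}M$ be free. There are an open neighborhood $W\subset\mathbb R\times\operatorname{int}M$ of its graph, an open ball $B\subset\mathbb R^n$, a number $\theta_0>0$, and functions*

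$$
\xi_\theta=(s_\theta,\alpha^1_\theta,\dots,\alpha^{n-1}_\theta):W\to\mathbb R^n,\qquad A_\theta:W\to(0,\infty),
$$

*smooth in $(\theta,t,x)$ for $|\theta|\le\theta_0$, with the following properties, where $Y_\theta=\partial_t+\nabla s_\theta\cdot\nabla$.*

*(i) $(t,\xi_\theta)$ is a coordinate system on $W$ whose range contains $[0,R]\times\overline B$, and $\xi_0(t,\gamma(t))$ is the center of $B$.*

*(ii) $\partial_ts_\theta=-1$, $|\nabla s_\theta|=1$, $Y_\theta\xi_\theta=0$ and $2Y_\theta A_\theta+A_\theta\Delta s_\theta=0$.*

*(iii) The function $\kappa=\partial_\theta\alpha^1_\theta|_{\theta=0}$ satisfies $Y_0\kappa>0$.*

*Proof.* Extend $\gamma$ to a free geodesic on $[-\sigma,R+\sigma]$, with $\sigma>0$. Choose an orthonormal frame $e_0,\dots,e_{n-1}$ at $o=\gamma(-\sigma)$ with $e_0=\dot\gamma(-\sigma)$. Let $o_\theta=\exp_o(\theta e_1)$, and let $e_i(\theta)$ be the parallel transport of the frame along this curve. For $\xi=(s,\alpha)$ near $(\sigma,0)$, put

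$$
c(\theta,t,\xi)=\exp_{o_\theta}\Big((t+s)\Big(\sqrt{1-|\alpha|^2}\,e_0(\theta)+\sum_{i=1}^{n-1}\alpha^ie_i(\theta)\Big)\Big).
$$

On the segment $\theta=0$, $\xi=(\sigma,0)$, $0\le t\le R$, we have $c=\gamma(t)$. There $\partial_\xi c$ is invertible, because $\gamma(t)$ is not conjugate to $o$. The map $(\theta,t,\xi)\mapsto(\theta,t,c)$ is injective on this compact segment, so it is a diffeomorphism on a neighborhood of it. Its inverse defines $\xi_\theta$. Choosing first $W$, and then $B$ and $\theta_0$, sufficiently small gives (i).

Locally, $d_\theta=t+s_\theta$ and $\alpha_\theta$ do not depend on $t$. They are geodesic polar coordinates with center $o_\theta$, so the Gauss lemma gives the first three identities in (ii). If $J_\theta$ is the volume density in these coordinates, then $\Delta d_\theta=Y_\theta\log J_\theta$. Thus $A_\theta=J_\theta^{-1/2}$ satisfies the fourth.

Since $\dot o_\theta=e_1(\theta)$, the first variation formula for length gives $\partial_\theta s_\theta=-\alpha_\theta^1$. Differentiating $Y_\theta\alpha^1_\theta=0$ at $\theta=0$, we obtain

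$$
Y_0\kappa=|\nabla\alpha_0^1|^2>0.\qquad\square
$$

We call $O=\{(t,x)\in W:0<t<R,\ \xi_0\in B\}$ a *tube of length $R$*. We equip it with the measure $d\mu=A_0\,dt\,dx$ and write

$$
\langle w\rangle_E=\frac1{\mu(E)}\int_Ew\,d\mu.
$$

The next lemma is a form of geometric optics [14]. Functions on $W$ are extended by zero.

**Lemma 4.3.** *Let $\chi\in L^\infty(\mathbb R^n)$ vanish outside $B$, and let $q$ be bounded, measurable and $1$-periodic with mean zero. For each $|\theta|\le\theta_0$,*

$$
\lim_{\Lambda\to\infty}\|A_\theta\,\chi(\xi_\theta)\,q(\Lambda s_\theta)\|_R=0.
$$

*Proof.* First let $\chi\in C_c^\infty(B)$ and $q(s)=e^{2\pi ils}$, with $l$ a nonzero integer. Denote the function in the statement by $F_\Lambda$. It is smooth on $[0,R]\times M$ and vanishes near $\partial M$. By Lemma 4.2(ii),

$$
\Box F_\Lambda=q(\Lambda s_\theta)\,\Box\big(A_\theta\chi(\xi_\theta)\big),
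$$

which is bounded and tends weakly to zero in $L^2$. If $w\in\mathcal N_R$ and $z$ is the corresponding solution, then $\int wF_\Lambda=\int z\,\Box F_\Lambda$. For $\|w\|_\infty\le1$, the energy estimate bounds $z$ in $H^1((0,R)\times M)$. These solutions thus form a relatively compact subset of $L^2$, and the integrals tend to zero uniformly.

In general, approximate $\chi$ in $L^1(B)$ by test functions, and then $q$ in $L^1(0,1)$ by trigonometric polynomials of mean zero. The errors are controlled by $\|\cdot\|_R\le\|\cdot\|_{L^1}$ and (2.2). □

We can now prove the concentration theorem. Its essential feature is that $G$ does not depend on $w$.

**Theorem 4.4.** *Let $n\ge2$, let $O$ be a tube of length $R$, and let $E\subset O$ have positive measure. For all $p\in(0,1)$ and $\varepsilon>0$ there is a measurable $G\subset E$ with $\mu(G)=p\mu(E)$ such that*

$$
|\langle w\rangle_E-\langle w\rangle_G|\le\varepsilon\|w\|_\infty\qquad\text{for all }w\in\mathcal N_R.\tag{4.1}
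$$

*Proof.* Fix $p$. For measurable $E\subset O$, put

$$
\nu(E)=\inf\big\{\|A_0(\mathbf 1_E-p^{-1}\mathbf 1_G)\|_R:\ G\subset E,\ \mu(G)=p\mu(E)\big\}.
$$

We must show that $\nu\equiv0$.

By Lemma 4.2, $(\kappa,\xi_0)$ is a coordinate system on $O$, and the density of $\mu$ in these coordinates lies between positive constants $c_1$ and $c_2$. Put $C=c_2/c_1$. A *box* is a subset $D\subset O$ whose coordinate image is $(\kappa_0-h,\kappa_0+h)\times B'$, where $B'\subset B$ is an open cube.

Let $\eta>0$, and let $\beta$ be given by Lemma 4.1. In Steps 1–3 we show that every box $D$ contains a set $E$ with

$$
\mu(E)\ge\tfrac12\beta\mu(D),\qquad \nu(E)\le5C\eta\,\mu(E).\tag{4.2}
$$

**Step 1. The beams.** Put $\tau=(\kappa-\kappa_0)/h$. Given $k$, write the intervals of Lemma 4.1 as $I_j(\tau)=J_j+n_j\kappa$, with fixed intervals $J_j$ and numbers $n_j$. For small $\delta>0$, put $\theta_j=-\delta n_j$. Define the following subsets of $W\cap\{0<t<R\}$:

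$$
\begin{aligned}
E_j&=\{\xi_{\theta_j}\in B',\ \alpha^1_{\theta_j}/\delta\in J_j+\mathbb Z\},\\
H_j&=\{\xi_0\in B',\ \alpha^1_0/\delta\in I_j(\tau)+\mathbb Z\}.
\end{aligned}
$$

All these sets lie in a fixed compact subset of $W$. There, for fixed $k$,

$$
\xi_{\theta_j}=\xi_0+O(\delta),\qquad \alpha^1_{\theta_j}/\delta=\alpha^1_0/\delta-n_j\kappa+O(\delta).
$$

Thus a point of $E_j\triangle H_j$ is of one of two kinds. Either $\xi_0$ is within $O(\delta)$ of $\partial B'$, or $\xi_0\in B'$ and $\alpha_0^1/\delta$ is within $O(\delta)$, modulo $1$, of an endpoint of $I_j(\tau)$. Both conditions define sets of measure $O(\delta)$. Consequently,

$$
\sum_j\|A_{\theta_j}\mathbf 1_{E_j}-A_0\mathbf 1_{H_j}\|_{L^1}\to0\qquad\text{as }\delta\to0.\tag{4.3}
$$

Define the subsets of $O$

$$
E=D\cap\bigcup_jH_j,\qquad S=\{\xi_0\in B',\ 1\le|\tau|\le1+\eta\},\qquad H=\{|\tau|>1+\eta\}\cap\bigcup_jH_j.
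$$

The sets $D\cap H_j$ are disjoint by Lemma 4.1(i). Apply (2.2) in the variable $\alpha_0^1$ for each fixed $\kappa$, and use dominated convergence. As $\delta\to0$, we obtain

$$
\begin{gathered}
\mu(E)\to\beta\mu(D),\qquad \sum_j\mu(H_j\cap S)\to\beta\mu(S)\le C\eta\beta\mu(D),\\
\sum_j\mu(H_j)\to\beta\mu(\{\xi_0\in B'\})<\mu(O),\qquad
\limsup\mu(H)\le\int_{\{|\tau|>1+\eta\}}L_k(\tau)\,d\mu.
\end{gathered}
$$

The last integral tends to zero as $k\to\infty$, by Lemma 4.1(ii) and the bound $L_k\le1$. Given $\varepsilon'>0$, we may therefore fix first $k$ and then $\delta$ so that the sum in (4.3) is at most $\varepsilon'$ and

$$
\begin{gathered}
\mu(E)\ge\tfrac12\beta\mu(D),\qquad \sum_j\mu(H_j\cap S)\le2C\eta\,\mu(E),\\
\sum_j\mu(H_j)\le\mu(O),\qquad \mu(H)\le(\varepsilon')^2.
\end{gathered}\tag{4.4}
$$

**Step 2. The frequencies.** Let $q=1-p^{-1}\mathbf 1_{[0,p)+\mathbb Z}$. Then $q$ has mean zero, $|q|\le1/p$, and $\int_0^1|q|\le2$. Set

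$$
q_j=q(\Lambda_js_{\theta_j}),\qquad f=\sum_j\mathbf 1_{H_j}q_j.
$$

Choose the finitely many numbers $\Lambda_j$ one after another, each sufficiently large. By Lemma 4.3, (2.2) and (4.4), we can arrange that

$$
\begin{gathered}
\sum_j\|A_{\theta_j}\mathbf 1_{E_j}q_j\|_R\le\varepsilon',\qquad \Big|\int_Df\,d\mu\Big|\le\varepsilon',\\
\int_S|f|\,d\mu\le4C\eta\,\mu(E)+\varepsilon',\qquad \int_Of^2\,d\mu\le4p^{-2}\mu(O).
\end{gathered}\tag{4.5}
$$

For the last inequality, the diagonal terms contribute at most $p^{-2}\mu(O)$. Each cross term tends to zero as its later frequency tends to infinity.

**Step 3. Proof of (4.2).** From (4.3) and (4.5),

$$
\|A_0f\|_R\le\varepsilon'+\varepsilon'/p.
$$

The function $f$ vanishes outside $D\cup S\cup H$, and the Cauchy–Schwarz inequality gives

$$
\int_H|f|\,d\mu\le2\varepsilon'\mu(O)^{1/2}/p.
$$

On $D$, disjointness gives $f=\mathbf 1_E-p^{-1}\mathbf 1_{G'}$ for some $G'\subset E$. By (4.5), $|\mu(G')-p\mu(E)|\le p\varepsilon'$. Adding or removing a set of $\mu$-measure at most $p\varepsilon'$, we get $G\subset E$ with $\mu(G)=p\mu(E)$. Hence

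$$
\begin{aligned}
\nu(E)&\le\|A_0f\|_R+\int_{S\cup H}|f|\,d\mu+\varepsilon'\\
&\le4C\eta\,\mu(E)+\varepsilon'\Big(3+\frac{1+2\mu(O)^{1/2}}p\Big).
\end{aligned}
$$

Since $\mu(E)\ge\frac12\beta\mu(D)$, a small enough $\varepsilon'$ yields (4.2).

**Step 4. Exhaustion.** We have $\nu(E)\le2\mu(E)$, and $\nu$ is subadditive on disjoint sets. Moreover,

$$
|\nu(E)-\nu(E')|\le(1+3/p)\,\mu(E\triangle E').\tag{4.6}
$$

Indeed, if $G$ is admissible for $E$, adjusting the measure of $G\cap E'$ gives a set $G'$ admissible for $E'$ with $\mu(G\triangle G')\le3\mu(E\triangle E')$.

Let $\rho\le2$ be the supremum of $\nu(D)/\mu(D)$ over all boxes. Every measurable subset of $O$ can be approximated in measure by finite disjoint unions of boxes. So (4.6) implies $\nu\le\rho\mu$ on all measurable sets.

Suppose that $\rho>0$, and choose $\eta$ with $5C\eta<\rho$. For any box $D$ and the set $E$ from (4.2),

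$$
\nu(D)\le\nu(E)+\nu(D\setminus E)\le\Big(\rho-\tfrac12\beta(\rho-5C\eta)\Big)\mu(D).
$$

Since $\beta$ does not depend on $D$, this contradicts the definition of $\rho$. Thus $\nu\equiv0$. □

We now make a control extremal on the small sets $G$. Fix $T>0$ and $a<b$. Let $\mathcal K=L^1(Q_T;[a,b])$, a complete metric space.

**Definition 4.5.** A control $u\in\mathcal K$ is *rigid* if, for every $R\ge T$, every $w\in\mathcal N_R$ and every nonempty open $V\subset Q_T\cap Z_R$, the function $v=u+w$ satisfies

$$
\operatorname*{ess\,inf}_Vv-a\ \le\ v-u\ \le\ \operatorname*{ess\,sup}_Vv-b\qquad\text{a.e. on }V.\tag{4.7}
$$

In particular, if $a\le v\le b$ on $V$, then $v=u$ on $V$. Outside $V$, only boundedness of $v$ is required.

**Theorem 4.6.** *Let $n\ge2$. The rigid controls form a residual subset of $\mathcal K$. Moreover, every element of $\mathcal K$ agrees with a rigid control outside a set of arbitrarily small measure.*

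*Proof.* For each rational $R'>T$, cover $Z_{R'}$ by countably many tubes of length $R'$. Consider one such tube $O$, an integer $m\ge1$, and a set $E\subset O\cap Q_T$ which is a cube with rational vertices in the coordinates $(t,\xi_0)$. There are countably many such choices.

Call a set $G\subset E$ of positive measure *good* if (4.1) holds for all $w\in\mathcal N_{R'}$ with $\varepsilon=1/m$. Define

$$
\begin{aligned}
\mathcal G^+&=\{u\in\mathcal K:\ \langle u\rangle_G>b-1/m\text{ for some good }G\},\\
\mathcal G^-&=\{u\in\mathcal K:\ \langle u\rangle_G<a+1/m\text{ for some good }G\}.
\end{aligned}
$$

These sets are open in $\mathcal K$. By Theorem 4.4, good sets of arbitrarily small measure exist. Setting a control equal to $b$, respectively $a$, on one of them puts it in $\mathcal G^+$, respectively $\mathcal G^-$. Hence $\mathcal G^\pm$ are open and dense both for the $L^1$ metric and for the stronger metric $|\{u\ne u'\}|$, which is also complete. By Baire's theorem, it remains to show that a control $u$ belonging to all these sets is rigid.

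Let $R,w,V,v$ be as in Definition 4.5. Each point of $V$ lies in one of the chosen tubes $O$, of some length $R'>R$, and $w\in\mathcal N_{R'}$. For every rational cube $E\subset O\cap V$ and every $m$, there is a good $G$ with

$$
\langle w\rangle_E\le\langle v\rangle_G-\langle u\rangle_G+\frac{\|w\|_\infty}m
\le\operatorname*{ess\,sup}_Vv-b+\frac{1+\|w\|_\infty}m.
$$

Let $m\to\infty$ and apply the Lebesgue differentiation theorem. This proves the upper bound in (4.7) a.e. on $O\cap V$, hence a.e. on $V$. The sets $\mathcal G^-$ give the lower bound in the same way. □

The two main results follow.

**Theorem 4.7.** *Let $n\ge2$ and $0<T<\ell$. Let $U\subset\mathbb R$ be compact and nonconvex, with $\operatorname{co}U=[a,b]$. For all $u$ in a residual subset of $L^1(Q_T;[a,b])$, the state $y_0=\Phi(u)$ satisfies*

$$
\mathcal T_{\operatorname{co}U}(y_0)=T,\qquad \mathcal T_U(y_0)\ge\ell.
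$$

*Proof.* For a nonempty open $V\subset Q_T$, the condition $\int_V\operatorname{dist}(u,U)>0$ is open in $\mathcal K$. It is dense because $U\ne[a,b]$. Using a countable base of open sets and Theorem 4.6, we obtain a residual set of rigid controls satisfying this condition for every $V$. Let $u$ be one of them, and let a bounded control $v$ bring $\Phi(u)$ to rest at time $T'$.

Suppose first that $T'<T$. Then $v-u\in\mathcal N_T$ by (2.1). Since $T<\ell$, reversal gives a free geodesic on $[0,T]$ which ends in $\omega$. Hence the open set

$$
V=Q_T\cap Z_T\cap\{t>T'\}
$$

is nonempty. On $V$ we have $v=0$, so (4.7) gives $-a\le-b$, a contradiction. Thus no bounded control brings $\Phi(u)$ to rest before time $T$, and $\mathcal T_{\operatorname{co}U}(y_0)=T$. This part uses only rigidity.

Suppose now that $T\le T'<\ell$ and that $v$ takes values in $U$. There is a free geodesic on $[0,T']$ starting in $\omega$, so $V=Q_T\cap Z_{T'}$ is nonempty. By (2.1) and (4.7), $v=u$ a.e. on $V$. This contradicts $\int_V\operatorname{dist}(u,U)>0$. □

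**Theorem 4.8.** *Let $n\ge2$ and $0<T<\ell$. There is $y_0\in X$ such that, for every real $\lambda\ne0$:*

*(i) a control bounded by $|\lambda|$ brings $\lambda y_0$ to rest at time $T$, and no bounded control does so earlier;*

*(ii) no control taking finitely many values brings $\lambda y_0$ to rest at a time less than $\ell$.*

*In particular, for every finite $U$ with $\min U<0<\max U$ and all sufficiently small $\lambda\ne0$,*

$$
\mathcal T_{\operatorname{co}U}(\lambda y_0)=T,\qquad \mathcal T_U(\lambda y_0)\ge\ell.
$$

*One can take $y_0=\Phi(u)$ for any $u$ in a residual subset of $L^1(Q_T;[-1,1])$.*

*Proof.* Take $[a,b]=[-1,1]$. The measure of the set $\{|u|=1\}$ is upper semicontinuous in $u\in\mathcal K$, by Fatou's lemma, and vanishes on a dense set. Hence the rigid controls with $|u|<1$ a.e. form a residual set. Let $u$ be one of them and put $y_0=\Phi(u)$. By linearity we may assume that $\lambda=1$.

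Assertion (i) follows from the case $T'<T$ of the preceding proof. Let a bounded control $v$ bring $y_0$ to rest at a time $T'\in[T,\ell)$. On the nonempty open set $V=Q_T\cap Z_{T'}$, inequality (4.7) gives

$$
v\le\operatorname*{ess\,sup}_Vv-(1-u)<\operatorname*{ess\,sup}_Vv\qquad\text{a.e.}
$$

A function with finitely many values attains its essential supremum on a set of positive measure. This proves (ii). □

**Corollary 4.9.** *Let $U\subset\mathbb R$ be compact and nonconvex, and let $n\ge1$.*

*(i) $\mathcal T_U=\mathcal T_{\operatorname{co}U}$ on $X$ if and only if $n=1$.*

*(ii) If $n\ge2$ and $M$ is closed with infinite fundamental group, then for every $T>0$ there is a state $y_0$ with $\mathcal T_{\operatorname{co}U}(y_0)=T$ and $\mathcal T_U(y_0)=\infty$.*

*Proof.* Assertion (i) follows from Proposition 3.1 and Theorem 4.7. In (ii), the universal cover of $M$ is complete and noncompact, so a minimizing ray starts from each of its points. Such a ray has no conjugate points. Projecting one that starts above $\omega$ shows that $\ell=\infty$. □

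**Example 4.10.** If $M$ is a smooth convex body in $\mathbb R^n$ and $\omega=\operatorname{int}M$, then $\ell=\operatorname{diam}M$.

For the Dirichlet problem in the cube $(0,1)^n$, $n\ge2$, odd reflection turns every null source into a null source on the flat torus $\mathbb R^n/(2\mathbb Z)^n$. All geodesics of this torus are free. Applying Theorem 4.6 there, we obtain Theorems 4.7 and 4.8 for the cube with $\ell$ replaced by $\infty$, for every nonempty open $\omega$. Thus a square membrane has motions which an arbitrarily small force stops in an arbitrarily short time, but which no force with finitely many levels ever stops.

We finish with an application to the convex problem. Its time-optimal controls need not be bang-bang, and can in fact be prescribed outside a small set.

**Theorem 4.11.** *Let $n\ge2$, $a<b$ and $0<T<\ell$, and assume that $Q_T\subset Z_T$. For every measurable $u_0:Q_T\to[a,b]$ and every $\varepsilon>0$, there is $u:Q_T\to[a,b]$ with $|\{u\ne u_0\}|<\varepsilon$ which is the unique time-optimal control for the state $\Phi(u)$ and the control set $[a,b]$.*

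*Proof.* Choose a rigid $u$ by the second assertion of Theorem 4.6. As in the proof of Theorem 4.7, $\mathcal T_{[a,b]}(\Phi(u))=T$. If $v$ is another optimal control, (4.7) with $R=T$ and $V=Q_T$ gives $v=u$. □

The assumptions on $T$ hold if $M$ is closed and $T$ is less than its injectivity radius. They also hold in a Euclidean domain if $T<\operatorname{dist}(\omega,\partial M)$.

## 5. Conclusion

For the wave equation with a nonconvex compact set of distributed control values, convexification preserves the minimum time function only in dimension one. In higher dimensions the loss of time is bounded below in terms of geodesics without conjugate points, and it can be infinite. For finite control sets, neither spare amplitude nor additional levels remove it. By Proposition 3.2, the obstruction disappears for continuous controls with values in the interior of $\operatorname{co}U$.

When $\ell$ is finite, we do not claim that it is the optimal lower bound. Example 4.10 suggests including reflected rays in its definition. On closed manifolds such as the round two-sphere, we leave open whether conjugate points allow the gap to close.
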